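# Conformal Screening of Patients Still under Follow-Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a registry or an ongoing trial, the patients who still need a prognosis are the censored ones. Existing conformal screening methods do not cover them, and even for new patients their guarantees hold only up to the error of an estimated censoring model. We show that a cohort can screen its own censored patients with finite-sample control of the false discovery rate. Censoring may depend on time-varying covariates through a Cox model with unknown coefficients and an unknown baseline hazard. The outcome distribution and the risk score are arbitrary. The method builds calibration patients with a simulated censoring time and an observed future, whose joint law is exactly that of a cohort member. With $n$ patients and $D$ coefficients, its power matches that of an oracle up to a margin of order $n^{-1/2}+D/n$, ignoring logarithms. The first term is unavoidable, and without structure on the censoring hazard no method has a comparable guarantee.

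## 1 Introduction

### 1.1 Background and Motivation

Sesia and Svetnik (2025a) proposed calibrating survival predictions through the screening decisions they support. Patients are flagged as low risk or high risk, and the expected fraction of wrong flags, the false discovery rate (FDR), is kept below a target. Their method weights a censored calibration sample by estimated inverse censoring probabilities. It then applies the Benjamini–Hochberg (BH) procedure to a separate group of new patients.

Two problems remain. First, the guarantee is asymptotic, and it restricts how fast the number of screened patients may grow. The authors leave finite-sample control open and expect it to cost substantial power.

Second, many screening decisions do not concern new patients. A clinic deciding who can leave surveillance looks at its current patients, each event-free for a different length of time and each with a history of measurements. These are the censored records of its own data set. If censoring depends on covariates, they differ systematically from the patients whose outcomes are known. They also carry the information needed to learn the censoring mechanism, so they belong to both the test data and the calibration data.

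### 1.2 Preview of Our Contributions

We solve both problems when censoring follows a Cox model, the standard model for censoring weights (Robins and Finkelstein, 2000).

* **Validity.** Our procedure screens all censored patients of a cohort, calibrating on that cohort alone. Its FDR is at most $\alpha$ for every sample size, coefficient vector and baseline hazard (Theorem 3). The same holds for any number of new patients (Corollary 5).
* **Power.** It flags nearly as many patients as the best score threshold chosen with knowledge of the population (Theorem 4). The unknown coefficients cost about $D/n$, the square of their usual estimation error. The covariates need no density or eigenvalue condition.
* **Limits.** The remaining cost $n^{-1/2}$ is necessary up to logarithms, even if the censoring law is known. A bound on hazard ratios cannot replace the censoring model (Theorem 6).

The main tool is a *twin*: a patient whose future we observe, together with a simulated censoring time that has exactly the right law (Theorem 2). To make twins, we move censoring events between patients. The likelihood ratio of such a move depends on the unknown coefficients. We cancel that dependence by simultaneously shifting the sufficient statistic of a held-out group.

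### 1.3 Related Work

Screening with conformal p-values is due to Jin and Candès (2023a). Candès et al. (2023) obtain exact survival bounds when all censoring times are recorded and their dependence on covariates is known. Under ordinary right-censoring, Sesia and Svetnik (2025b) make their screening method doubly robust, again asymptotically. The recent finite-sample coverage bounds of Mao (2026) and Yang and Zhao (2026) contain the unknown errors of fitted models. These methods allow general censoring estimators. We assume a semiparametric model and remove the error term.

Wang et al. (2026) and Carvisiglia et al. (2026) build prediction sets for patients who have survived to a landmark time. Lee et al. (2024) predict the missing outcomes of a sample, using known or estimated propensity scores. We know of no earlier FDR guarantee for the censored members of a sample, and no exact one under unknown Cox censoring.

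Several ingredients are borrowed. Representing a censored patient by others still at risk goes back to Efron (1967). Park et al. (2022) calibrate by rejection sampling. Rosenbaum (1984) eliminates logistic coefficients by conditioning on a sufficient statistic. Our Metropolis move is related to the auxiliary-variable methods of Creutz (1983) and Murray et al. (2006). Its analysis uses the blanket decomposition of Balle et al. (2019) and the Mineka coupling (Lindvall, 1992). Our final randomization is a form of the pruning of Jin and Candès (2023b), and Theorem 6(a) adapts the mixture argument of Barber (2020).

## 2 Methods

### 2.1 Problem Setup and Assumptions

Fix a maximal horizon $\tau$. A patient's complete history $Z$ consists of the event time $T>0$, written as $\infty$ if it exceeds $\tau$, and a covariate path $X(u)$ for $0\le u<T\wedge\tau$. Either follow-up stops at a time $C<T\wedge\tau$, in which case the patient is *censored*, or we set $C=\infty$. For an uncensored patient we observe $Z$. For a censored patient we observe $C$ and the path up to $C$. Let $\tilde T=T\wedge C$.

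Each censored patient has an unobserved null indicator $H=H(Z,C)\in\{0,1\}$. For low-risk screening over a window of length $t$, take $H=\mathbb I\{T\le(C+t)\wedge\tau\}$. For high-risk screening, take its complement. A fixed black-box model turns $C$ and the path up to $C$ into a real score $S$, with large values suggesting $H=0$. Uncensored patients get $S=-\infty$ and $H=0$. For a flagged set $\mathcal R$ of censored patients,
$$\mathrm{FDR}=\mathbb E\left[\frac{\sum_{j\in\mathcal R}H_j}{|\mathcal R|\vee1}\right].$$

Validity requires two assumptions.

**(A1)** The pairs $(Z_i,C_i)$, $i=1,\dots,n$, are i.i.d., with $n=2m$ and $\pi:=\mathbb P(\tilde T=\infty)>0$.

**(A2)** Given $Z$, the hazard of $C$ on $[0,T\wedge\tau)$ is integrable and equals
$$\lambda_0(u)\,g(u)\exp\{\theta^\top\phi(u)\}.$$
The baseline $\lambda_0$ and the vector $\theta\in\mathbb R^D$, $D\ge1$, are unknown. The pair $Y(u)=(g(u),\phi(u))\in(0,\infty)\times\mathbb Z^D$ is a known function of $u$ and the path up to $u$.

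The offset $g$ may equal one or come from a black-box censoring model. Integer features cover all measurements recorded to fixed precision; see also Section 2.6. The last assumption is used only to analyze power.

**(A3)** For known constants $\Gamma,Q\ge1$ and $\pi_0>0$, we have $\|\phi(u)\|_\infty\le Q$ and $\pi\ge\pi_0$. Moreover, $b(u)\le g(u)e^{\theta^\top\phi(u)}\le\Gamma b(u)$ for some unknown nonrandom function $b>0$.

### 2.2 Preliminaries: Screening with Complete Calibration Data

Given calibration pairs $(S_i^*,H_i^*)_{i\le K}$ and test scores $S_1,\dots,S_m$, define
$$p_j=\frac{1+\sum_{i=1}^KH_i^*\,\mathbb I\{S_i^*\ge S_j\}}{K+1}\tag{1}$$
if $S_j$ is finite, and $p_j=1$ otherwise. Throughout, $\alpha\in(0,1)$.

**Proposition 1** (Jin and Candès, 2023a). *If the $K$ calibration pairs and the $m$ test pairs $(S_j,H_j)$ are i.i.d., then BH at level $\alpha$, applied to (1), has FDR at most $\alpha$.*

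All proofs are in Appendix A, including one for this result that allows ties. In our problem, no patient reveals both a censoring time and the outcome after it. The calibration pairs must therefore be constructed.

### 2.3 Exact Twins under Unknown Cox Censoring

The construction takes $m$ records. Its tuning parameters are positive integers $\kappa$ and $N<m/2$, and numbers $a,\beta\in(0,1)$. Divide the records by index into $N$ *reservoir patients*, $N$ *candidates*, and a sequence of *donors*.

**Removing the baseline hazard.** Cut the donor sequence after each donor with $\tilde T=\infty$, and call the complete pieces *runs*. A donor *sets a record* if its $\tilde T$ exceeds all earlier values in its run. Each censored donor who sets a record yields a point $(C,Y(C))$.

Give every reservoir patient and every candidate $\kappa+1$ runs of their own. The points of the first $\kappa$ runs receive the label $\xi=0$. If the patient is censored at $C$, add a point $(C,y)$ with label $\xi=1$. Here $y$ is the value of $Y$ at time $C$ for the first donor in the last run whose $\tilde T$ exceeds $C$.

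For a point $(u,y)$ with $y=(g',\phi')$ and $u<T\wedge\tau$, define
$$z=\phi(u)-\phi',\qquad r=\frac{g(u)}{\kappa g'}.\tag{2}$$
We will show that labels 1 and 0 arrive at rates whose ratio is $w=re^{\theta^\top z}$. The baseline has cancelled.

**Removing the coefficients.** Each reservoir patient contributes its earliest point, provided it precedes $T\wedge\tau$. Write these contributions as $(z_l,r_l,\xi_l)_{l\le M}$, and let $\mathcal F$ denote the list $(z_l,r_l)_{l\le M}$. Set
$$V=\sum_l\xi_lz_l,\qquad h(v)=\sum_{e\in\{0,1\}^M:\ \sum_le_lz_l=v}\ \prod_lr_l^{e_l}.$$
Given $\mathcal F$, the law of $V$ is proportional to $h(v)e^{\theta^\top v}$. An *exchange* at a new point $(z,r,\xi)$ is the following random update:
$$\begin{aligned}
(V,1)&\to(V+z,0)&&\text{with probability } 1\wedge\frac{h(V+z)}{r\,h(V)},\\
(V,0)&\to(V-z,1)&&\text{with probability } 1\wedge\frac{r\,h(V-z)}{h(V)}.
\end{aligned}\tag{3}$$
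Otherwise nothing changes. Both moves conserve $V+\xi z$, so $\theta$ does not appear. The first move removes a real censoring event. The second gives one to a patient whom we continue to observe.

The first move may fail if the reservoir has too few points resembling $z$. We detect such directions in advance. Let $J$ contain each $l\le M$ independently with probability $a$. Let $q_J$ be the law of $\sum_{l\in J}e_lz_l$ for independent fair bits $e_l$. Define
$$\Psi_z(q)=\sum_v\left[\tfrac12q(v)-q(v+z)\right]_+,\qquad d(z)=\mathbb E_J\Psi_z(q_J).$$
A point is *safe* if $d(z)\le\beta$.

> **Algorithm 1: Construction of twins**
>
> 1. Form the runs, and abort if there are fewer than $2N(\kappa+1)$. Compute $V$ and $h$.
> 2. For each candidate in turn, visit its points in time order. Carry $V$ forward between candidates and keep $h$ fixed.
>    * If the point has $u<T\wedge\tau$ and $u\le C$ and is safe, apply (3). Abort if this was the candidate's own censoring point and its label is still 1.
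>    * If the point's label is now 0, discard the candidate and move to the next one.
> 3. Each remaining candidate is a twin. Its simulated censoring time $C^*$ is the time of its first point, or $\infty$ if it has none.
> 4. Mark a twin as *unresolved*, $U^*=1$, if it was really censored. Otherwise set $U^*=0$.

Under (A3) we use
$$\kappa=\lceil2\Gamma\rceil,\qquad a=\frac1{\kappa\Gamma},\qquad\beta=n^{-2},\qquad N=\left\lfloor\frac{\pi_0m}{8(\kappa+1)}\right\rfloor.\tag{4}$$

**Theorem 2.** *(a) Assume (A1)–(A2), with any tuning parameters. On an enlarged probability space there are triples $(Z_i^*,C_i^*,U_i^*)_{i\le K}$ with these properties:*

* *Given $\mathcal F$, $K\sim\mathrm{Bin}(N,\rho)$ for a constant $\rho\ge\pi^\kappa$.*
* *Given $\mathcal F$ and $K$, the triples are i.i.d., and $(Z_i^*,C_i^*)$ has the law of $(Z,C)$.*
* *Unless it aborts, Algorithm 1 returns these triples. It reveals $Z_i^*$ entirely if $U_i^*=0$, and at least up to time $C_i^*$ otherwise.*

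*(b) Assume also (A3) and (4). There is $c=c(\Gamma,\pi_0)$ such that, for $n\ge c$, the algorithm aborts with probability at most $1/n$. Moreover, with probability at least $1-n^{-2}$, the conditional probability $\eta$ of $U^*=1$ given $\mathcal F$ satisfies*
$$\eta\le c\,\frac{D\log(nQ)\log n}{n}.$$

Thus a constant fraction of the cohort becomes twins, and this fraction does not shrink with $D$.

### 2.4 Screening the Censored Patients

For each twin, compute the score $S^*$ at its simulated censoring time. Set $H^*=H(Z^*,C^*)$ if it is resolved, and $H^*=1$ otherwise. Since censored records help to make the twins, we let each half of the cohort calibrate the other.

> **Algorithm 2: Screening a cohort**
>
> 1. Split the cohort by index into two halves of size $m$.
> 2. For $k=1,2$, run Algorithm 1 on half $3-k$. Compute (1) for half $k$, and let $\mathcal R_k$ be the BH selection at level $\alpha$. After an abort, set $\mathcal R_k=\emptyset$.
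> 3. Let $R_k=|\mathcal R_k|$. Flag $\mathcal R=\mathcal R_1\cup\mathcal R_2$ with probability $(R_1+R_2)/(2\max\{R_1,R_2,1\})$. Otherwise flag nobody.

Step 3 is needed because a union of FDR-controlling lists need not control the FDR. It rarely intervenes when the lists have similar lengths. Omitting it raises the FDR by at most the probability that it discards a nonempty list.

The same twins serve all windows $t$. Within each half, BH-adjusted p-values therefore give lower and upper survival bands as in Sesia and Svetnik (2025a), now starting from each patient's censoring time.

### 2.5 Theoretical Guarantees

**Theorem 3.** *Under (A1)–(A2), for any tuning parameters, each of $\mathcal R_1$, $\mathcal R_2$ and $\mathcal R$ has FDR at most $\alpha$.*

In particular, a wrong guess for $\Gamma$ or $\pi_0$ can cost power but not validity. To describe power, let
$$F(s)=\mathbb P(S\ge s),\qquad F_0(s)=\mathbb P(S\ge s,\ H=1),\qquad s\in\mathbb R.$$
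An oracle that knows the population can use any threshold with $F_0(s)\le\alpha F(s)$, and flags $nF(s)$ patients on average.

**Theorem 4.** *Assume (A1)–(A3) and (4). There is $c=c(\Gamma,\pi_0)$ such that, with*
$$\epsilon_n=c\left(\sqrt{\frac{\log n}{n}}+\frac{D\log(nQ)\log n}{n}\right),$$
*every $s$ with $F_0(s)\le\alpha F(s)-\epsilon_n$ satisfies*
$$\mathbb E|\mathcal R|\ge n\{F(s)-\epsilon_n\}.$$
*For each such $s$, with probability at least $1-c/n$, the set $\mathcal R_1\cup\mathcal R_2$ contains every patient with $S\ge s$.*

If $Q$ is polynomial in $n$, the margin vanishes whenever $D=o(n/\log^2n)$.

### 2.6 Extension: New Patients and Real-Valued Features

For new patients, compute all scores from $X(0)$. Use $H^*=\max\{\mathbb I(T^*\le t),U^*\}$ for low-risk screening, and $H^*=\max\{\mathbb I(T^*>t),U^*\}$ for high-risk screening. Run Algorithm 1 once and apply BH to (1), flagging nobody after an abort.

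**Corollary 5.** *Under (A1)–(A2), for every $t\le\tau$ and any number of independent new patients from the same population, this procedure has FDR at most $\alpha$.*

This answers the finite-sample question of Sesia and Svetnik (2025a) for Cox censoring.

Real-valued features can be rounded to multiples of $\zeta$. Rounding multiplies the hazard by a factor within $e^{\pm\zeta\|\theta\|_1}$. Coupling the two censoring times patient by patient shows that the FDR is then at most $\alpha+n(e^{\zeta\|\theta\|_1}-1)$. Since Theorem 4 depends on $Q$ only through its logarithm, $\zeta$ can be any negative power of $n$.

## 3 Limits of Finite-Sample Screening

Both lower bounds arise in a simple setting. Let $\tau=1$, let $X$ be uniform on $[0,1]$ and constant in time, and let $T\in\{3/4,\infty\}$. Censoring occurs only during $[0,1/2]$. Censored patients have $H=\mathbb I\{T\le1\}$ and $S=0$. The procedures below may be randomized and may use all observed data.

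**Theorem 6.** *(a) Fix $\Gamma>1$ and $p\in(0,1)$. Suppose a procedure controls the FDR at level $\alpha$ for every outcome law and every censoring hazard $\lambda_0(u)\gamma(X)$ with measurable $1\le\gamma\le\Gamma$. There is a law with $X,T,C$ independent and $\mathbb P(T\le1)=p$ under which, for every $n$,*
$$\mathbb P(\mathcal R\ne\emptyset)\le\alpha\left(1+\frac{1-p}{\Gamma p}\right).$$

*(b) Let $X,T,C$ be independent, with the law of $C$ known and $\mathbb P(C<\infty)=1/2$. There is $c_0(\alpha)>0$ such that the following holds for large $n$, with $\epsilon=c_0/\sqrt{n\log n}$. If a procedure controls the FDR at level $\alpha$ for all $p=\mathbb P(T\le1)$, then at $p=\alpha-2\epsilon$,*
$$F_0(0)=\alpha F(0)-\epsilon\qquad\text{but}\qquad\mathbb E|\mathcal R|<n\{F(0)-\epsilon\}.$$

In part (a), $p$ can be far below $\alpha$, so that every censored patient could be flagged. Yet for large $\Gamma$, the procedure flags anyone with probability barely above $\alpha$. Part (b) shows that Theorem 4 is optimal up to logarithms when $D\le\sqrt n$.

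## 4 Discussion

Under Cox censoring, finite-sample FDR control is possible at vanishing cost in power, both for new patients and for those still under follow-up. Theorem 2 does not depend on the choice of $H$ or $S$. It therefore also supplies calibration data for other questions about censored patients, such as their remaining lifetimes.

This is a theoretical study, with no experiments, and the method has limitations. The Cox model must be correct. The constants deteriorate exponentially in $\Gamma$. Computing $h$ takes up to $N$ convolutions on at most $(4NQ+1)^D$ lattice points, which is polynomial in $n$ and $Q$ only for fixed $D$. The quantity $d(z)$ can be approximated by Monte Carlo, since validity holds for any definition of safety based on $\mathcal F$ and independent randomness. Finally, the output is randomized, and the guarantee concerns a fixed window and level. A derandomized version that runs in time polynomial in $D$ is the main open problem.

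## References

Balle, B., Bell, J., Gascón, A. and Nissim, K. (2019). The privacy blanket of the shuffle model. *CRYPTO*.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electron. J. Stat.* 14.

Candès, E., Lei, L. and Ren, Z. (2023). Conformalized survival analysis. *J. R. Stat. Soc. B* 85.

Carvisiglia, L., Ranciati, S. and Signorelli, M. (2026). Dynamic prediction intervals for survival times. arXiv:2609.10409.

Creutz, M. (1983). Microcanonical Monte Carlo simulation. *Phys. Rev. Lett.* 50.

Efron, B. (1967). The two sample problem with censored data. *Proc. Fifth Berkeley Symp.* 4.

Jin, Y. and Candès, E. (2023a). Selection by prediction with conformal p-values. *J. Mach. Learn. Res.* 24.

Jin, Y. and Candès, E. (2023b). Model-free selective inference under covariate shift via weighted conformal p-values. arXiv:2307.09291.

Lee, Y., Dobriban, E. and Tchetgen Tchetgen, E. (2024). Simultaneous conformal prediction of missing outcomes with propensity score ε-discretization. arXiv:2403.04613.

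Lindvall, T. (1992). *Lectures on the Coupling Method*. Wiley.

Mao, L. (2026). Conformal prediction for censored life history data. arXiv:2611.15724.

Murray, I., Ghahramani, Z. and MacKay, D. (2006). MCMC for doubly-intractable distributions. *UAI*.

Park, S., Dobriban, E., Lee, I. and Bastani, O. (2022). PAC prediction sets under covariate shift. *ICLR*.

Resnick, S. (1987). *Extreme Values, Regular Variation, and Point Processes*. Springer.

Robins, J. and Finkelstein, D. (2000). Correcting for noncompliance and dependent censoring in an AIDS clinical trial with inverse probability of censoring weighted (IPCW) log-rank tests. *Biometrics* 56.

Rosenbaum, P. (1984). Conditional permutation tests and the propensity score in observational studies. *J. Amer. Statist. Assoc.* 79.

Sesia, M. and Svetnik, V. (2025a). Conformal survival bands for risk screening under right-censoring. arXiv:2505.04568.

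Sesia, M. and Svetnik, V. (2025b). Distribution-free selection of low-risk oncology patients for survival beyond a time horizon. arXiv:2512.18118.

Wang, Y., Levis, A., Yang, S. and Han, L. (2026). History-aware conformal prediction sets for censored time-to-event outcomes. arXiv:2605.06581.

Yang, S. and Zhao, W. (2026). When does conformal calibration need censoring weights? Cause-of-failure prediction sets under competing risks. arXiv:2610.08602.

## Appendix A Mathematical Proofs

Write $\gamma(y)=ge^{\theta^\top\phi}$ for $y=(g,\phi)$. For $u<\tau$, let $P_u$ be the law of $Y(u)$ given $\tilde T>u$.

### A.1 Proof of Proposition 1

BH flags the test patients with $S_j\ge\hat s$. Here $\hat s$ is the smallest finite value among all $K+m$ scores that satisfies
$$\frac{1+\sum_iH_i^*\mathbb I\{S_i^*\ge s\}}{K+1}\le\frac\alpha m\,\#\{l:S_l\ge s\},\tag{5}$$
with $\min\emptyset=\infty$. Fix $j$ and put $M_j(s)=H_j\mathbb I\{S_j\ge s\}+\sum_iH_i^*\mathbb I\{S_i^*\ge s\}$. Define $\hat s_j$ in the same way from the condition
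$$\frac{M_j(s)}{K+1}\le\frac\alpha m\bigl(1+\#\{l\ne j:S_l\ge s\}\bigr).$$
If $H_j=1$, the two conditions coincide for $s\le S_j$. If also $j\in\mathcal R$, it follows that $\hat s_j=\hat s$. Hence
$$\frac{H_j\mathbb I\{j\in\mathcal R\}}{|\mathcal R|\vee1}\le\frac{\alpha(K+1)}m\cdot\frac{H_j\mathbb I\{S_j\ge\hat s_j\}}{M_j(\hat s_j)\vee1}.$$
The threshold $\hat s_j$ is symmetric in pair $j$ and the calibration pairs, so the last fraction has mean at most $1/(K+1)$. Sum over $j$. ∎

### A.2 Proof of Theorem 2

We compare Algorithm 1 with an ideal version that never aborts.

**Step 1: Poisson representation.** Extend the donors to an infinite i.i.d. sequence, so that the runs are i.i.d. By Lemma 7, a patient's label-0 points form a Poisson process, independent of the patient, with intensity
$$\mu(du,dy)=\kappa\lambda_0(u)\gamma(y)P_u(dy)\,du.$$
Its total mass $|\mu|$ is at most $\kappa\log(1/\pi)$.

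By (A2) and Lemma 7, given $Z$, the label-1 point is distributed as the first point, if any, of a Poisson process $\Pi$ with finite intensity
$$\mathbb I\{u<T\wedge\tau\}\,\lambda_0(u)\gamma(Y(u))P_u(dy)\,du.$$
Complete $\Pi$ by adding unobserved points after $C$. The pair $(Z,\Pi)$ is independent of the label-0 process.

Before $T\wedge\tau$, the ratio of the two intensities is $w=re^{\theta^\top z}$. Given $Z$ and the unlabelled points, the labels are therefore independent, with odds $w$ before $T\wedge\tau$ and equal to 0 afterwards. In particular, given $\mathcal F$, the initial $V$ has law $f(v)\propto h(v)e^{\theta^\top v}$.

**Step 2: Invariance.** The ideal algorithm visits all of a candidate's points before $T\wedge\tau$ in time order, including unobserved ones. It applies (3) at safe points. It leaves the candidate after the first point that is unsafe or ends with label 0. All other labels stay unchanged.

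Condition on $\mathcal F$ and on all candidates' histories and unlabelled points. Initially, $V$ and all labels are independent. At a given point, the law of $(V,\xi)$ is proportional to
$$h(v)\,r^\xi\exp\{\theta^\top(v+\xi z)\}.$$
The update (3) is the Metropolis rule for this law and the involution $(v,1)\leftrightarrow(v+z,0)$, so it preserves the law. Whether it is applied depends only on the conditioning variables and the labels of earlier points. Under the product law, those labels are independent of $(V,\xi)$.

By induction over the finitely many points, the product law of $V$ and all labels is preserved at every stage. Thus, given $\mathcal F$, the relabelled candidates are i.i.d. with the law described in Step 1.

**Step 3: Proof of (a).** Retain the candidates with no final label 0. By Steps 1 and 2, each is retained independently with probability $\rho=e^{-|\mu|}\ge\pi^\kappa$. Given $K$, their histories and final label-1 processes are i.i.d. copies of $(Z,\Pi)$. Let $C^*$ be the first time of that process, and let $U^*$ indicate that it contains an unsafe point. This gives the first two properties.

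Run both algorithms with the same random numbers, and suppose Algorithm 1 does not abort. They agree before a candidate's own censoring point. If they reach that point and it is safe, its label becomes 0 and both discard the candidate. If it is unsafe, both stop exchanging, and both retain the candidate exactly when no later label is 0. So they perform the same exchanges and retain the same candidates.

Unobserved points come after $C$, so both find the same $C^*\le C$. A retained candidate who was really censored has an unsafe censoring point. Conversely, unsafe points are never relabelled, so an unsafe label-1 point implies real censoring. The two definitions of $U^*$ therefore agree, which gives the third property.

**Step 4: Probability of aborting.** Now assume (A3) and (4). There are at least $m/2$ donors, and at most $\pi_0m/4$ runs are needed. By Chernoff's bound, runs are lacking with probability at most $e^{-\pi_0m/16}$.

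All odds satisfy $a\le w\le1/2$, so each reservoir label has success probability in $[a/2,1/3]$. Such a label can be generated as a fair bit with probability $a$, and as another Bernoulli variable otherwise. Hence $f$ is a mixture of translates of the laws $q_J$. Since $\Psi_z$ is convex and translation invariant, $\Psi_z(f)\le d(z)$.

By Step 2, an exchange at a safe point starts and ends with label 1 with conditional probability
$$\frac1{1+w}\sum_v[wf(v)-f(v+z)]_+\le\Psi_z(f)\le\beta.$$
Let $A=\kappa\log(1/\pi_0)$. The candidates have at most $2AN\le m$ points in expectation. The probability of aborting is thus at most $e^{-\pi_0m/16}+m/n^2$, which is at most $1/n$ for $n\ge c$.

**Step 5: Unresolved twins.** Let $\omega$ be the probability, given $\mathcal F$, that one more reservoir patient would contribute an unsafe point. The total intensity of a patient's points is at most $2A$. The formula for the first point of a Poisson process gives
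$$\omega\ge e^{-2A}\,\mathbb E\left[\int_{u<T\wedge\tau}\mathbb I\{\text{unsafe}\}(1+w)\,d\mu\,\Big|\,\mathcal F\right]\ge e^{-2A}\eta.$$

Put $L=\lceil80\log n\rceil$ and $B=D\log(nQ)$. For $n\ge c$ we have $L\le N$, and so $4(N+L)Q+1\le nQ$. The moment $\mathbb E\omega^L$ is the probability that $L$ extra patients all contribute unsafe points.

To bound it, generate $N+L$ patients and apply Lemma 8(i), with $k=2L$, to their contributions. The resulting $2L$ sets contain at most $16LB/a$ patients in total. Then choose uniformly at random which $L$ patients are the extra ones. At least $L$ of the sets lie entirely in the reservoir. By Lemma 8(ii), any extra contribution outside the $2L$ sets has $d(z)\le e^{-L/40}\le\beta$, and is safe. Therefore
$$\mathbb E\omega^L\le\left(\frac{16LB}{aN}\right)^L.$$
By Markov's inequality, $\eta\le16e^{2A+1}LB/(aN)$ except with probability $e^{-L}\le n^{-2}$. This proves (b). ∎

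### A.3 Proofs of Theorems 3 and 4 and Corollary 5

**Proof of Theorem 3.** Fix $k$ and consider the ideal twins from half $3-k$, which are independent of half $k$. Give each patient in half $k$ an auxiliary variable $U$, drawn from the conditional law of $U^*$ given $(Z^*,C^*,\mathcal F)$. Given $\mathcal F$ and $K$, the pairs $(S,\max\{H,U\})$ are then i.i.d. across twins and test patients.

Proposition 1 bounds the FDR for the indicators $\max\{H,U\}$, and hence for $H$. The set $\mathcal R_k$ is either this ideal selection or empty, so its FDR is at most $\alpha$. Averaging over Step 3 of Algorithm 2,
$$\mathrm{FDR}(\mathcal R)=\mathbb E\left[\frac{\sum_{j\in\mathcal R_1\cup\mathcal R_2}H_j}{2\max\{R_1,R_2,1\}}\right]\le\frac{\mathrm{FDR}(\mathcal R_1)+\mathrm{FDR}(\mathcal R_2)}2\le\alpha.\qquad∎$$

**Proof of Corollary 5.** Repeat the argument for $\mathcal R_k$ with the new patients in place of half $k$. Proposition 1 allows any number of test patients. ∎

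**Proof of Theorem 4.** Constants depend only on $\Gamma$ and $\pi_0$. The hypothesis forces $\epsilon_n<1$, so by enlarging $c$ we may assume that $n$ is large. Let $B_k\sim\mathrm{Bin}(m,F(s))$ count the patients in half $k$ with $S\ge s$.

By Theorem 2 and Chernoff's bound, except with probability $O(1/n)$, neither construction aborts, both obey the bound on $\eta$, and both have $K\ge N\pi_0^\kappa/2$. Given $\mathcal F$ and $K$, an ideal twin has $H^*=1$ and $S^*\ge s$ with probability at most $F_0(s)+\eta$. By Hoeffding's inequality, outside a further event of probability $O(1/n)$,
$$\frac{1+\sum_iH_i^*\mathbb I\{S_i^*\ge s\}}{K+1}-\frac{\alpha B_k}m\le F_0(s)+\eta-\alpha F(s)+O\left(\sqrt{\frac{\log n}n}\right)\le0$$
for both halves, once $c$ is large enough. Thus (5) holds at $s$, and also at the smallest test score that is at least $s$. So $\mathcal R_k$ contains all $B_k$ patients, which proves the second claim.

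Given $R_1$ and $R_2$, the expected size of $\mathcal R$ is
$$\frac{(R_1+R_2)^2}{2\max\{R_1,R_2,1\}}\ge2\min\{R_1,R_2\}.$$
Hence $\mathbb E|\mathcal R|\ge2\,\mathbb E\min\{B_1,B_2\}-O(1)$. Finally,
$$2\,\mathbb E\min\{B_1,B_2\}=nF(s)-\mathbb E|B_1-B_2|\ge nF(s)-\sqrt n/2,$$
which proves the first claim. ∎

### A.4 Proof of Theorem 6

**Part (a).** Let $\lambda_0=2\log2$ on $[0,1/2]$. Consider two hidden types of patients, independent of $X$. Type 1 has $T=3/4$ and censoring hazard $\Gamma\lambda_0$. Type 0 has $T=\infty$ and censoring hazard $\lambda_0$. Give type 1 prior odds $2^{\Gamma-1}p/(1-p)$.

Among uncensored patients, the odds of type 1 are $p/(1-p)$. The observed data therefore have the same law as under a model $P$ in which $X,T,C$ are independent, $P(T\le1)=p$, and $C$ has the marginal law of the mixture. For a patient censored at $u\le1/2$, however, the odds of type 1 are
$$2^{\Gamma-1}\frac p{1-p}\cdot\Gamma\,2^{-2u(\Gamma-1)}\ge\frac{\Gamma p}{1-p}.$$
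Given all observed data, each censored patient is thus null with probability at least $p'=\Gamma p/(1-p+\Gamma p)$. The FDR under the hidden-type model is at least $p'P(\mathcal R\ne\emptyset)$.

Now divide $[0,1]$ into $k$ equal cells and assign them independent types. Each assignment gives a law under which the procedure is valid. After averaging over assignments, the cohort can be coupled with the hidden-type cohort unless two patients share a cell. Hence $\alpha\ge p'P(\mathcal R\ne\emptyset)-n^2/k$. Let $k\to\infty$.

**Part (b).** Let $\delta=(n\log n)^{-1/2}$, $p=\alpha-2c_0\delta$ and $p'=\alpha+\delta$, where $c_0\le1$. Under $P_{p'}$, each censored patient is null with probability $p'$ given the observed data. FDR control therefore gives $P_{p'}(\mathcal R=\emptyset)\ge1-\alpha/p'\ge\delta$.

Under $P_{p'}$, the complete-data log likelihood ratio $\log(dP_p/dP_{p'})$ is a sum of $n$ i.i.d. terms of size $O(\delta)$ and mean $O(\delta^2)$. By Hoeffding's inequality, the ratio is at least some $c_1(\alpha)>0$ with probability at least $1-1/n$. Also, at least $n/4$ patients are censored with probability at least $1-e^{-n/8}$.

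For large $n$, it follows that with $P_p$-probability at least $c_1\delta/2$, at least $n/4$ patients are censored and none is flagged. Thus $\mathbb E_p|\mathcal R|\le n(1/2-c_1\delta/8)$. Since $F(0)=1/2$ and $F_0(0)=p/2$, any $c_0<\min\{1,c_1/8\}$ works. ∎

### A.5 Auxiliary Results

**Lemma 7.** *The points of a run form a Poisson process with intensity $\lambda_0(u)\gamma(y)P_u(dy)\,du$, of total mass at most $\log(1/\pi)$. For fixed $u<\tau$, the first donor in a run with $\tilde T>u$ has $Y(u)\sim P_u$.*

**Proof.** The second claim is rejection sampling. For the first, let $W$ be the randomized probability integral transform of a donor's $\tilde T$. It is uniform on $[0,1]$. The record values of an i.i.d. uniform sequence form a Poisson process with intensity $dx/(1-x)$ (Resnick, 1987, Section 4.1). Given all the $W$'s, the donors' data are independent. By the marking theorem, the record-setting donors form a Poisson process whose intensity has density $1/(1-W)$ with respect to the law of one donor.

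Finite censoring times have a density, so they are almost surely neither tied nor atoms of $\tilde T$. A donor censored at $u$ therefore sets a record for $W$ exactly when it sets one for $\tilde T$, and has $1-W=\mathbb P(\tilde T>u)$. No censored donor sets a record after the first run ends.

By (A2), the law of $(C,Y(C))$ on the event of censoring is
$$\mathbb P(\tilde T>u)\,\lambda_0(u)\gamma(y)P_u(dy)\,du.$$
Dividing by $\mathbb P(\tilde T>u)$ gives the intensity. Censored donors have $W\le1-\pi$, so its mass is at most $\int_0^{1-\pi}dx/(1-x)=\log(1/\pi)$. ∎

**Lemma 8.** *Let $z_1,\dots,z_M\in\mathbb Z^D$ satisfy $\|z_l\|_\infty\le2Q$, and let $B\ge D\log(4MQ+1)$. For a set $I$ of indices, let $J$ keep each element of $I$ independently with probability $a$, and define*
$$\Delta_I(z)=\mathbb E_J\,\mathrm{TV}\bigl(q_J,\ q_J(\cdot-z)\bigr).$$

*(i) For every $k$ there are disjoint, possibly empty, sets $I_1,\dots,I_k$, each of size at most $8B/a$, such that $\Delta_{I_i}(z_l)\le1/2$ for all $i$ and all $l$ outside their union.*

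*(ii) If the reservoir contains $L$ disjoint sets with $\Delta_{I_i}(z)\le1/2$, then $d(z)\le e^{-L/40}$.*

**Proof.** (i) Let $\mathcal E(I)$ be the Shannon entropy of $q_J$, averaged over $J$. Each $q_J$ is supported on at most $(4MQ+1)^D$ points, so $0\le\mathcal E(I)\le B$.

Adding an index $l$ to $I$ replaces $q_J$, with probability $a$, by the average of $q_J$ and its translate by $z_l$. The entropy gain is the mean Kullback–Leibler divergence of these two laws from their average. By the inequalities of Pinsker and Jensen,
$$\mathcal E(I\cup\{l\})-\mathcal E(I)\ge\tfrac a2\,\Delta_I(z_l)^2.$$
Starting from the empty set, keep adding indices with $\Delta_I(z_l)>1/2$. Each adds more than $a/8$ to $\mathcal E$, so the process stops within $8B/a$ steps. Call the result $I_1$, and repeat on the remaining indices to obtain $I_2,\dots,I_k$.

(ii) Since $d(0)=0$, assume $z\ne0$. For a law $q$, put $\nu(v)=\frac12\min\{q(v),q(v+z)\}$. Then
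$$q(v)\ge\nu(v)+\nu(v-z),\qquad2\sum_v\nu(v)=1-\mathrm{TV}\bigl(q,q(\cdot-z)\bigr).$$
So, with probability $1-\mathrm{TV}$, a draw from $q$ can be generated as a random vector plus an independent fair bit times $z$.

Apply this separately to each $q_{J\cap I_i}$, and let $G$ count the sets that supply such a bit. Then $q_J$ is a mixture of translates of the law of $z\cdot\mathrm{Bin}(G,1/2)$. After averaging over $J$, the variable $G$ is a sum of $L$ independent Bernoulli variables with means at least $1/2$.

Given $G$, the term of $\Psi_z$ at $v=jz$ is positive only if $(G-j)/(j+1)<1/2$, that is, only if $j\ge2G/3$. By Hoeffding's inequality, these terms sum to at most $e^{-G/18}$. Convexity and translation invariance of $\Psi_z$ now give
$$d(z)\le\mathbb Ee^{-G/18}\le\left(\frac{1+e^{-1/18}}2\right)^L\le e^{-L/40}.\qquad∎$$
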